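\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\h}{{\mathsf{H}}}
\newcommand{\tf}{\tilde{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newenvironment{proof}{\noindent\textsc{Proof.} }{\hfill$\square$\medskip}

\title{An Elementary Proof of the\\ Numerical Factorization Theorem}
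\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Numerical Factorization Theorem of Wu and Zeng says that the irreducible
factorization of a complex polynomial can be recovered stably from sufficiently
accurate coefficients, provided the error tolerance lies in a suitable window.
The known proof uses a stratification of the polynomial space by analytic
manifolds and a tubular neighborhood theorem. This paper gives a short
self-contained proof, valid for any number of variables and any multiplicities.
We drop the requirement that the factors be irreducible and coprime, and a
parameter count shows that near the underlying polynomial it holds
automatically. The same count selects the factorization structure. Existence
then follows from compactness, while uniqueness, Lipschitz continuity and the
forward error bound follow from subtracting two normal equations.
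\end{abstract}

\section{Introduction}

An arbitrarily small change in the coefficients of a polynomial can destroy its
factors or split its multiple roots. Wu and Zeng \cite{WZ} remove this
instability by changing the question. Among the factorization structures that
occur within a tolerance of the data, they choose the one of highest
codimension, and they factor the nearest polynomial having that structure.
Their main result, the Numerical Factorization Theorem, asserts that this
problem is well posed for data close to a given polynomial and a tolerance in
a suitable window, and that the factors it returns have errors of the order of
the data error. The purpose of this paper is to prove that theorem, in full, by
elementary means. The idea can be seen on a cubic.

\begin{example}\em
The polynomial $\tf=x^2(x-1)$ belongs to the set $\cF$ of cubics with one double
root and one simple root. For small $t\ne0$ the data $f=\tf+t$ have three simple
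roots, and we seek the point of $\cF$ nearest to $f$. The set $\cF$ is not
closed, and its description involves side conditions. Consider instead
\[
 \cC~=~\big\{\beta\,q_1^2\,q_2 ~\big|~ \beta\in\C,\ \deg q_1\le1,\ \deg q_2\le1\big\}.
\]
This set is closed, so it has a point nearest to $f$, and the factors of that
point solve an unconstrained least squares problem. The only cubics in
$\cC\setminus\cF$ are the cubes $\beta q^3$. They depend on two parameters,
whereas the structure of $\tf$ has three. A limit of the same degree cannot gain
parameters, so the cubes stay away from $\tf$. Hence $\cC$ and $\cF$ coincide
near $\tf$. \hfill$\square$
\end{example}

The general proof has the same two steps. First, a Counting Lemma shows that
the number of parameters drops strictly whenever a factor splits or two factors
coincide. This one inequality identifies the structure of highest codimension,
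and it also shows that the side conditions can be discarded (Relaxation
Theorem). Second, the least squares solutions for two nearby sets of data are
compared by subtracting their normal equations (Normal Equation Theorem).
Taking the two sets of data equal gives uniqueness, and taking one of them exact
gives the forward error bound.

The closest earlier work is \cite{WZ} itself, together with the later paper of
Zeng \cite{Z21}. The latter shortens the construction of the factorization
manifolds by a general Geometric Modeling Theorem, and proves the required
Tubular Neighborhood Theorem by nonlinear least squares techniques. Their
combination is the simplest previous proof known to us.
Table~\ref{tb} compares it with the present one. We need no ordering of the
structures, no openness or density of irreducible polynomials, and no tubular
neighborhood. The dimension formula for the manifolds, which serves only to
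express the word ``codimension'' as a count, comes out as a short corollary.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{3.2cm}|p{6.4cm}|p{4cm}|}\hline
assertion & tools in \cite{WZ,Z21} & tools here\\ \hline
the right structure is selected &
openness and density of irreducible polynomials; Factorization Manifold
Embedding Theorem & Counting Lemma\\ \hline
a nearest polynomial exists &
Factorization Manifold Theorem; Tubular Neighborhood Theorem &
the same lemma, on a closed cone\\ \hline
its factors are unique and Lipschitz &
Tubular Neighborhood Theorem; Factorization Continuity Theorem &
difference of two normal equations\\ \hline
\end{tabular}
\caption{\small The two routes to the Numerical Factorization Theorem. Both also
use compactness of normalized factors and injectivity of a Jacobian.}\label{tb}
\end{table}

Several ingredients are not new, although all are proved below. The
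compactness arguments of Lemmas~\ref{l:closed} and~\ref{l:cover} follow
\cite[Lemma 3.3 and Corollary 3.4]{WZ}. The divisibility argument of
Lemma~\ref{l:inj} is the classical one behind the Sylvester matrix, and is used
in \cite[Lemma 3.2]{WZ} and recently in \cite[Theorem 4.5]{Kl}. The numerical
inequality inside the Counting Lemma is \cite[(10)]{WZ}. The estimate in
Theorem~\ref{t:normal} is the uniqueness half of the usual proof of the implicit
function theorem. Applying such arguments to first order conditions is standard
for nearest point projections; see \cite{AC,LS,Z21}. What this paper adds is the
use of the count to make the unconstrained problem exact, and the resulting
direct proof.

The stability of multiple roots under structure-preserving perturbations was
discovered by Kahan \cite{Ka}, and Zeng developed the univariate theory in
\cite{Z05,Z09}. Least squares refinement of multivariate factors of prescribed
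degrees appears in the algorithm of Kaltofen, May, Yang and Zhi \cite{KMYZ}.
Zeng \cite{Z21b} gives another regularization, by a low-rank Newton iteration,
for prescribed multiplicities and factor spaces.

\section{Preliminaries}

We follow the terminology of \cite{WZ}. The {\bf degree} of a nonzero polynomial
in $\C[x_1,\ldots,x_\ell]$ is the vector of its degrees in the separate
variables. Degrees add under multiplication and are compared componentwise. Let
$\PP^\bn$ be the vector space of polynomials of degree at most $\bn$, of
dimension $\langle\bn\rangle=\prod_i(n_i+1)$, and let $\cP^\bn$ be its subset of
polynomials of degree exactly $\bn$. A polynomial is identified with its
coefficient vector, so that it has a Euclidean norm $\|p\|$ and inner products
$p^\h q$.

Two factorizations are identified if they differ only in the order and scaling
of the factors. For nonzero $p$ and $q$, the sine of the angle between the lines
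they span is
\begin{equation}\label{sine}
 \sin(p,q)~=~\min_{c\in\C}\,\|p-cq\|\,/\,\|p\|.
\end{equation}
The {\bf distance} between factorizations $\alpha f_1\cdots f_k$ and
$\beta g_1\cdots g_k$, with factors repeated according to multiplicity, is the
minimum of $\max_j\sin(f_j,g_{\pi(j)})$ over all permutations $\pi$. The distance
is $1$ if the numbers of factors differ.

If $g=\beta q_1^{l_1}\cdots q_s^{l_s}$ with $q_j$ irreducible, pairwise coprime
and of degree $\bn_j$, the unordered list $\fN=\bn_1^{l_1}\cdots\bn_s^{l_s}$ is
the {\bf structure} of $g$. Only lists that arise in this way are called
structures. The polynomials of structure $\fN$ form the set $\cF^\fN$.

Throughout the paper we fix an arbitrary nonconstant polynomial
\[
 \tf~=~\tilde\alpha\,p_1^{k_1}\cdots p_r^{k_r},\qquad \|p_1\|=\cdots=\|p_r\|=1,
\]
with the $p_i$ irreducible and pairwise coprime. Its degree is $\bm$ and its
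structure is $\fM=\bm_1^{k_1}\cdots\bm_r^{k_r}$. All structures below are
structures of polynomials of degree $\bm$. The {\bf critical gap} of $\tf$ is
\begin{equation}\label{gap}
 \theta~=~\min\big\{\dist(\tf,\cF^\fN)~\big|~\tf\notin\overline{\cF^\fN}\,\big\},
\end{equation}
with $\min\emptyset=\infty$. It is positive because there are finitely many
structures. Let $B_t$ be the open ball of radius $t$ about $\tf$ in $\PP^\bm$.
Let $\rho$ be the smaller of $\theta$ and the least modulus of a nonzero
coefficient of $\tf$. No such coefficient can vanish in $B_\rho$, so
$B_\rho\subset\cP^\bm$.

\section{Factorization cones}

To a structure $\fN=\bn_1^{l_1}\cdots\bn_s^{l_s}$ we attach its
{\bf factorization cone}
\[
 \cC^\fN~=~\big\{\beta\,q_1^{l_1}\cdots q_s^{l_s}~\big|~\beta\in\C,\
 q_j\in\PP^{\bn_j}\big\}~\supset~\cF^\fN,
\]
in which nothing is required of the factors beyond the degree bounds, and its
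{\bf parameter count}
\[
 d(\fN)~=~1+\nu(\bn_1)+\cdots+\nu(\bn_s),\qquad\mbox{where}\quad
 \nu(\bn)=\langle\bn\rangle-1 .
\]

\begin{lemma}\label{l:closed}
Every convergent sequence in $\cC^\fN$ has a subsequence of the form
$g_t=\beta_t\,q_{t1}^{l_1}\cdots q_{ts}^{l_s}$ in which $\beta_t$ converges in
$\C$ and each $q_{tj}$ converges in $\PP^{\bn_j}$. In particular $\cC^\fN$ is
closed.
\end{lemma}

\begin{proof}
Choose the $q_{tj}$ of unit norm and pass to a subsequence along which they
converge. Their limits are nonzero, so $\prod_jq_{tj}^{l_j}$ has a nonzero
limit. Thus $\beta_t$ is bounded, and it converges along a further subsequence.
\end{proof}

\begin{lemma}[Counting Lemma]\label{l:count}
Let $g=\beta q_1^{l_1}\cdots q_s^{l_s}\in\cC^\fN$, with $q_j\in\PP^{\bn_j}$, have
degree $\bm$ and structure $\fL$. Then $\deg q_j=\bn_j$ for all $j$. Either the
$q_j$ are irreducible and pairwise coprime, so that $\fL=\fN$, or else
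$d(\fL)<d(\fN)$.
\end{lemma}

\begin{proof}
The first claim holds since $\sum_jl_j\deg q_j=\bm=\sum_jl_j\bn_j$. Expanding the
product $\prod_i(n_i+1)$ gives
\[
 \nu(\bn)~=~\sum_{\emptyset\ne I\subset\{1,\ldots,\ell\}}~\prod_{i\in I}n_i .
\]
Comparing term by term, we get $\nu(\ba)+\nu(\bb)\le\nu(\ba+\bb)$, with strict
inequality if $a_ib_j>0$ for some $i\ne j$. For nonzero $\ba$ and $\bb$, such
indices exist unless $\ba+\bb$ is the degree of a nonlinear polynomial in a
single variable. No such polynomial is irreducible over $\C$. So the inequality
is strict whenever $\ba+\bb$ is the degree of an irreducible polynomial, as every
$\bn_j$ is.

Now start from the list $q_1,\ldots,q_s$. Replace a reducible entry by two
nonconstant factors until all entries are irreducible, and then delete
repetitions up to scaling. The final list consists of the distinct irreducible
factors of $g$. The sum of $\nu(\deg q)$ over the list begins at $d(\fN)-1$, ends
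at $d(\fL)-1$, and never increases. The first step, if there is one, either
splits an entry of some degree $\bn_j$ or deletes a nonconstant entry. In both
cases the sum drops strictly.
\end{proof}

The lemma is now applied twice, with the roles of the two structures exchanged.

\begin{theorem}[Relaxation Theorem]\label{t:relax}~
\begin{itemize}
\item[\em(a)] If $\fN\ne\fM$ and $\dist(\tf,\cF^\fN)<\theta$, then
$d(\fN)>d(\fM)$.
\item[\em(b)] $\cC^\fM\cap B_\rho=\cF^\fM\cap B_\rho$.
\item[\em(c)] For $f\in B_{\rho/2}$, the sets $\cC^\fM$ and $\cF^\fM$ have the
same points nearest to $f$. Such points $\hat f$ exist, and each satisfies
\begin{equation}\label{near}
 \|f-\hat f\|\le\|f-\tf\|,\qquad \|\hat f-\tf\|\le2\,\|f-\tf\|.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) By (\ref{gap}) and Lemma~\ref{l:closed},
$\tf\in\overline{\cF^\fN}\subset\cC^\fN$. Apply Lemma~\ref{l:count} to $\tf$.

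(b) A polynomial $g\in\cC^\fM\cap B_\rho$ has degree $\bm$, and its structure
$\fN$ satisfies $\dist(\tf,\cF^\fN)\le\|\tf-g\|<\theta$. If $\fN\ne\fM$, then
(a) gives $d(\fN)>d(\fM)$, while Lemma~\ref{l:count} applied to $g\in\cC^\fM$
gives $d(\fN)<d(\fM)$. Hence $\fN=\fM$.

(c) The cone $\cC^\fM$ is closed and contains $\tf$. It therefore has points
nearest to $f$, and they satisfy (\ref{near}). By (b) they lie in the subset
$\cF^\fM$. The two sets are thus equally far from $f$ and have the same nearest
points.
\end{proof}

\section{Least squares on a factorization cone}

We fix the scaling of the factors by perturbing each $p_i$ only orthogonally to
itself. The space
\[
 W~=~\big\{u=(u_0,u_1,\ldots,u_r)~\big|~u_0\in\C,\ \ u_i\in\PP^{\bm_i}
 \mbox{ and }p_i^\h u_i=0\mbox{ for }1\le i\le r\big\}
\]
has dimension $d(\fM)$ and carries the Euclidean norm. Define the polynomial map
\[
 \phi:W\longrightarrow\cC^\fM,\qquad
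 \phi(u)=(\tilde\alpha+u_0)(p_1+u_1)^{k_1}\cdots(p_r+u_r)^{k_r}.
\]
Let $J(u):W\to\PP^\bm$ be its Jacobian at $u$, and put $J=J(0)$.

\begin{lemma}\label{l:inj}
The Jacobian $J$ is injective.
\end{lemma}

\begin{proof}
We have $Jw=\tf\cdot\big(w_0/\tilde\alpha+\sum_ik_iw_i/p_i\big)$. If this
vanishes, clearing denominators in the bracket shows that $p_i$ divides
$w_i\prod_{j\ne i}p_j$, and hence divides $w_i$. The degree bound makes $w_i$ a
constant multiple of $p_i$, and orthogonality makes it zero. Then $w_0=0$ too.
\end{proof}

\begin{lemma}\label{l:cover}
If $U$ is a neighborhood of $0$ in $W$, then $\cC^\fM\cap B_\sigma\subset\phi(U)$
for all small $\sigma>0$.
\end{lemma}

\begin{proof}
Otherwise some sequence $g_t$ in $\cC^\fM\setminus\phi(U)$ converges to $\tf$. By
Lemma~\ref{l:closed} we may assume $g_t=\beta_t\prod_iq_{ti}^{k_i}$ with
$\beta_t\to\beta$ and $q_{ti}\to q_i$, so that $\tf=\beta\prod_iq_i^{k_i}$. By
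Lemma~\ref{l:count} with $\fL=\fN=\fM$, the $q_i$ are irreducible, pairwise
coprime and of degrees $\bm_i$. By unique factorization, after permuting indices
that have the same degree and multiplicity, $q_i=c_ip_i$ with $c_i\ne0$. Then
$c_{ti}:=p_i^\h q_{ti}\to c_i$, and for large $t$ the formulas
\[
 u_{t0}=\beta_t\prod_ic_{ti}^{k_i}-\tilde\alpha,\qquad u_{ti}=q_{ti}/c_{ti}-p_i
\]
define $u_t\in W$ with $\phi(u_t)=g_t$ and $u_t\to0$. Eventually $u_t\in U$, a
contradiction.
\end{proof}

The derivative of $\|\phi(u)-f\|^2$ in the direction $w$ is
$2\,\mathrm{Re}\;w^\h J(u)^\h(\phi(u)-f)$. Every minimizer $u\in W$ thus solves
the {\bf normal equation for $f$},
\begin{equation}\label{normal}
 J(u)^\h\big(\phi(u)-f\big)~=~0 .
\end{equation}
By Lemma~\ref{l:inj} we may form the pseudo-inverse $J^+=(J^\h J)^{-1}J^\h$.

\begin{theorem}[Normal Equation Theorem]\label{t:normal}
For each $\eta>\|J^+\|_2$ there are an open ball $U$ about $0$ in $W$ and a
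radius $\sigma\in(0,\rho]$ with the following properties. First,
$\cC^\fM\cap B_\sigma\subset\phi(U)$. Second, if $u,v\in U$ solve the normal
equations for $f,g\in B_\sigma$ respectively, then
\begin{equation}\label{lip}
 \|u-v\|~\le~\eta\,\|f-g\| .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\tau\in(0,1)$ with $\|J^+\|_2+\tau\le(1-\tau)\,\eta$. The map
\[
 G(u,f)~=~(J^\h J)^{-1}J(u)^\h\big(\phi(u)-f\big)
\]
is polynomial in the real and imaginary parts of its arguments. Since
$\phi(0)-\tf=0$, its derivative at $(0,\tf)$ is $(w,h)\mapsto w-J^+h$. The
derivative of $G(u,f)-u+J^+f$ is therefore continuous and vanishes at $(0,\tf)$.
By the mean value inequality, on a small enough product of balls
$U\times B_\sigma$,
\[
 \big\|G(u,f)-G(v,g)-(u-v)+J^+(f-g)\big\|~\le~\tau\,\big(\|u-v\|+\|f-g\|\big).
\]
The normal equations say that $G(u,f)=G(v,g)=0$, and so
\[
 (1-\tau)\,\|u-v\|~\le~\big(\|J^+\|_2+\tau\big)\,\|f-g\|.
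\]
This gives (\ref{lip}). Finally, decrease $\sigma$ so that $\sigma\le\rho$ and
the inclusion of Lemma~\ref{l:cover} holds.
\end{proof}

The case of zero residual shows that the parameter count is the dimension.

\begin{cor}\label{c:dim}
For every structure $\fN$, the set $\cF^\fN$ is a complex analytic manifold in
$\PP^\bm$ with $\codim\cF^\fN=\langle\bm\rangle-d(\fN)$.
\end{cor}

\begin{proof}
As $\tf$ is arbitrary, it suffices to describe $\cF^\fM$ near $\tf$. By
Theorems~\ref{t:normal} and~\ref{t:relax}(b), $\phi$ maps the open set
$U\cap\phi^{-1}(B_\sigma)$ onto $\cF^\fM\cap B_\sigma$. Each $u$ solves the normal
equation for $\phi(u)$, so $\|u-v\|\le\eta\|\phi(u)-\phi(v)\|$ on this open set.
Thus $\phi$ is a homeomorphism onto $\cF^\fM\cap B_\sigma$, and near $0$ it is a
holomorphic immersion by Lemma~\ref{l:inj}. It is therefore a local
parametrization of $\cF^\fM$ by $\dim W=d(\fM)$ complex coordinates.
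\end{proof}

\section{Numerical factorization and its regularity}

We can now recall the definition from \cite[Definition 5.1]{WZ} and prove the
main result \cite[Theorem 6.2]{WZ}.

\begin{define}[Numerical Factorization]\label{d:nf}
Let $f\in\cP^\bm$ and $\epsilon>0$. Call a structure $\fN$ {\bf admissible} if
$\dist(f,\cF^\fN)<\epsilon$. A {\bf numerical factorization of $f$ within
$\epsilon$} is the irreducible factorization of a point of $\cF^\fN$ nearest to
$f$, where $\fN$ is admissible and $\cF^\fN$ has the highest codimension among
the admissible structures.
\end{define}

In \cite{WZ} the leading scalar of the factorization is left free, and the
distance to $f$ is minimized over it. Here the scalar is given its minimizing
value, as the backward error bound requires. This value is nonzero when
$\dist(f,\cF^\fN)<\|f\|$, which holds for all the data considered below because
$\rho\le\|\tf\|$.

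\begin{theorem}[Numerical Factorization Theorem]\label{t:main}
Let $\tf$ be a nonconstant polynomial of degree $\bm$ with critical gap $\theta$.
Then $\theta>0$, and the following holds.
\begin{itemize}
\item[\em(i)] For every $\epsilon\in(0,\theta)$, the only numerical factorization
of $\tf$ within $\epsilon$ is its exact irreducible factorization, which we
denote by $N(\tf)$.
\end{itemize}
Furthermore, for every $\eta>\|J^+\|_2$ there is a neighborhood $\Omega$ of $\tf$
in $\PP^\bm$ with the following properties.
\begin{itemize}
\item[\em(ii)] Each $f\in\Omega$ has a number
$\delta_f\le\|f-\tf\|<\frac12\theta$ such that, for all
$\epsilon\in(\delta_f,\frac12\theta)$, a numerical factorization $N(f)$ of $f$
within $\epsilon$ exists, is unique, and does not depend on $\epsilon$. For all
$f,g\in\Omega$,
\[
 \dist\big(N(f),N(g)\big)~\le~\eta\,\|f-g\| .
\]
\item[\em(iii)] For $f\in\Omega$, the product $\hat f$ of the factorization $N(f)$
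satisfies $\|f-\hat f\|\le\|f-\tf\|$.
\item[\em(iv)] For $f\in\Omega$, the factorization $N(f)$ has the structure of
$\tf$, and
\[
 \dist\big(N(f),N(\tf)\big)~\le~\eta\,\|f-\tf\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The positivity of $\theta$ was noted after (\ref{gap}). By
Corollary~\ref{c:dim}, highest codimension means least parameter count. For
$f=\tf$ and $0<\epsilon<\theta$, Theorem~\ref{t:relax}(a) shows that
Definition~\ref{d:nf} selects $\fM$ alone. The only point of $\cF^\fM$ nearest to
$\tf$ is $\tf$, which proves (i).

Take $U$ and $\sigma$ from Theorem~\ref{t:normal}. Put $\Omega=B_{\sigma/2}$ and
$\delta_f=\dist(f,\cF^\fM)$. Then each $f\in\Omega$ has degree $\bm$, and
$\delta_f\le\|f-\tf\|<\frac12\theta$. Let $\delta_f<\epsilon<\frac12\theta$. The
structure $\fM$ is admissible, and every admissible $\fN$ satisfies
$\dist(\tf,\cF^\fN)<\|f-\tf\|+\epsilon<\theta$. By Theorem~\ref{t:relax}(a),
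again $\fM$ alone is selected. By Theorem~\ref{t:relax}(c), the numerical
factorizations of $f$ are exactly the irreducible factorizations of the points of
$\cC^\fM$ nearest to $f$. They exist, do not depend on $\epsilon$, have structure
$\fM$, and satisfy (iii).

Let $f,g\in\Omega$, and let $\hat f,\hat g$ be any points of $\cC^\fM$ nearest to
them. These lie in $B_\sigma$ by (\ref{near}), so $\hat f=\phi(u)$ and
$\hat g=\phi(v)$ with $u,v\in U$. Since $\phi(W)\subset\cC^\fM$, the vectors $u$
and $v$ minimize $\|\phi(\cdot)-f\|$ and $\|\phi(\cdot)-g\|$ over all of $W$.
They solve the normal equations, and (\ref{lip}) applies. Both $\hat f$ and
$\hat g$ have structure $\fM$, so by Lemma~\ref{l:count} their irreducible
factors are the $p_i+u_i$ and the $p_i+v_i$, with multiplicities $k_i$.
Orthogonality gives $\|p_i+u_i\|\ge1$, and (\ref{sine}) with $c=1$ yields
\[
 \max_i\,\sin(p_i+u_i,\;p_i+v_i)~\le~\|u-v\|~\le~\eta\,\|f-g\| .
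\]
For $g=f$ we get $u=v$, which is uniqueness. For general $g$ this is the
Lipschitz bound in (ii), and for $g=\tf$ it is the bound in (iv).
\end{proof}

The bound in (iv) is written in \cite{WZ} as a strict inequality. That form
cannot hold at $f=\tf$, where both sides vanish. For every other $f\in\Omega$ it
follows by enlarging $\eta$.

\section{Conclusions}

Near a given polynomial, and for tolerances in the stated window, numerical
factorization is an unconstrained least squares problem. A count of parameters
accounts both for the choice of the structure and for the irreducibility and
coprimality of the optimal factors. The proof also shows where calculus is
needed. Existence, the correct structure and the backward error bound hold on the
whole ball $B_{\rho/2}$ by compactness and counting. Only uniqueness and the
Lipschitz bounds call for a smaller neighborhood, on which any constant larger
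than $\|J^+\|_2$ can be attained.

\end{document}
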